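# Mild Eigenvalue Decay Implies Stretched-Exponential Learnability for Neural Networks, with Optimal Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agnostic learning of neural networks when the eigenvalues of the kernel Gram matrix obey a power law $\lambda_i\le Ci^{-p}$ with a *constant* exponent $p>1$. For such data, Goel and Klivans learn a class with kernel norm bound $B$ from about $(CB)^{1/p}$ examples, which is still exponential in the parameters of the network. We determine how far this can be improved when $C\ge1/\epsilon$. For one hidden layer of sigmoids, or of general Lipschitz activations, we achieve time $\exp(O((\log C)^{1-\theta}(\log B)^{\theta}))$ up to polynomial factors, where $\theta=2/(p+1)$, and we prove a matching statistical query lower bound. For the class of all 1-Lipschitz functions the answer is $C^{\Theta(\epsilon^{-2/(p-1)})}$, unconditionally. Finally, for a single ReLU and the multinomial kernel, where Goel and Klivans need $p=\Omega(1/\epsilon)$, we show that *every* $p>1$ gives fully polynomial time. In the statistical query model this fails at $p=1$, and it fails for two ReLUs.

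## 1 Introduction

Worst-case hardness results for neural networks leave open which properties of the data make them learnable. Goel and Klivans [12] proposed a property of the unlabeled examples alone: the eigenvalues of a kernel Gram matrix should satisfy $\lambda_i\le Ci^{-p}$. They proved that a class approximated in the kernel's Hilbert space with squared norm $B$ is then agnostically learnable to error $\epsilon$ from $\tilde O((CB)^{1/p}/\epsilon^{2+3/p})$ examples. For networks $B$ is exponentially large, so polynomial time requires $p$ of order $\log B$. Their theorem for one ReLU already needs $p=\Omega(1/\epsilon)$.

The assumption is appealing because power-law spectra are seen in data. An observed exponent, however, does not grow when we ask for more accuracy, and a constant $p$ saves only a constant factor in the exponent of the running time. Goel and Klivans emphasize that mild decay helps, and they ask how little decay is enough. We find the optimal saving for every constant $p>1$. This is the whole nontrivial range, since decay with $p=1$ holds for every distribution.

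### 1.1 Our Contributions

Two kernels on the sphere appear in [12]: a *composed kernel* for networks and a *multinomial kernel* for one ReLU. We keep these kernels and the learning model. Labels are arbitrary numbers in $[0,1]$, the loss is the square loss, and the hypothesis may be improper.

**Theorem 1 (Informal).** *Fix $p>1$, let $C\ge1/\epsilon$, and suppose $\lambda_i\le Ci^{-p}$ for the composed kernel. Up to factors polynomial in $C$ and the dimension $n$:*

1. *One-hidden-layer networks are learnable in time*
$$\exp\Big(O\big((\log C)^{\frac{p-1}{p+1}}(\log B)^{\frac{2}{p+1}}\big)\Big).$$
*For 1-Lipschitz activations, $\log B=L/\epsilon$, where $L$ is the product of the two layers' weight bounds. For sigmoids with first-layer weights of norm $T$, $\log B=T\log(1/\epsilon)$.*
2. *The class of all $L$-Lipschitz functions is learnable in time $C^{O((L/\epsilon)^{2/(p-1)})}$.*

*Up to the constant in the exponent, no statistical query (SQ) algorithm improves either case of the first bound, and no algorithm improves the second.*

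Thus the exponent $(\log C+\log B)/p$ of [12] is replaced by a weighted geometric mean. The second part has no counterpart in [12]. It shows that any nontrivial power law with $C=\mathrm{poly}(n)$ makes networks of every size and depth learnable in time polynomial in $n$, once $L/\epsilon$ is fixed. Theorems 14 and 18 give the precise parameter ranges and have the following special case.

**Corollary 2.** *Let $1/\epsilon\le C\le\mathrm{poly}(1/\epsilon)$ and $T\le\epsilon^{-1/3}$. Convex combinations of sigmoids with weights of norm at most $T$ are learnable in time $\mathrm{poly}(n)(1/\epsilon)^{O(T^{2/(p+1)})}$. For large $T$ and $n$, SQ algorithms need $(1/\epsilon)^{\Omega(T^{2/(p+1)})}$.*

The bound of [12] for this class is $(1/\epsilon)^{O(T/p)}$. For one ReLU and the multinomial kernel, we answer their question about the minimal rate of decay.

**Theorem 3 (Informal).** *Suppose $\lambda_i\le Ci^{-p}$ for the multinomial kernel of degree $\Theta(1/\epsilon)$. For every fixed $p>1$, one ReLU is learnable in time $\mathrm{poly}(n,C,1/\epsilon)$. For SQ algorithms this is impossible at $p=1$, and for sums of two ReLUs it is impossible at every constant $p$.*

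Two gaps remain for the composed kernel. If the activation is restricted to be the ReLU and $p\ge2$, we only place the one-hidden-layer exponent between $2/(p+2)$ and $2/(p+1)$. For deeper norm-bounded networks we improve the bound of [12] for ReLU networks, but have no matching lower bound.

### 1.2 Related Work

Sharper statistical rates under eigenvalue decay are known [5], but the resulting sample bounds remain polynomial in $B$. We know of no earlier improvement on the exponents of [12] for constant $p$.

Work relating spectra to geometry mostly runs opposite to ours. Belkin [2] derives fast decay for smooth kernels from low dimension. Hamm and Steinwart [14] derive learning rates from covering numbers. Takhanov [24] bounds eigenvalues by Kolmogorov widths and widths by covering numbers. We need a converse that is independent of the ambient dimension.

The closest tool is a theorem of Diakonikolas and Kane [8]. If the $j$th tensor powers of some points in the unit ball are sufficiently close to an $R$-dimensional subspace, then $(2jR/r)^{O(j^2R^{1/j})}$ balls of radius $r$ cover the points. Lemma 8 is a single-scale version of their theorem. We include a proof because we need explicit, dimension-free error bounds and cannot afford the extra factors in the exponent.

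Fitting a separate kernel predictor on each cell of a partition is a known method [19]. Our approximations on a cell follow the polynomial constructions of [21, 26, 10].

### 1.3 Recent Work on Learning Neural Networks

Recent algorithms learn deep ReLU networks of fixed size [6] and positive combinations of ReLUs [7]. They assume Gaussian inputs and do not allow arbitrary labels. Hardness is known for one neuron with adversarial labels [9] and for networks on curved manifolds [17]. These results do not give a tradeoff with the rate of decay. Our lower bounds use the standard orthogonality argument for statistical queries [3, 23], periodic functions as in [22], and the correlation between ReLUs and parities as in [11].

## 2 Preliminaries

**Notation.** Logarithms are natural, and $\|\cdot\|$ is the Euclidean norm on vectors and tensors. Implicit constants may depend on $p$, the depth of the network, and the order of the composed kernel. We assume $C,L,T,W\ge1$ and $\epsilon\le1/3$.

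### 2.1 Model and Kernels

Examples $(x,y)$ come from a distribution on $\mathbb S^{n-1}\times[0,1]$. To *learn* a class $\mathcal C$ is to output, with probability $1-\delta$, a function $f$ with
$$\mathbb E(f(x)-y)^2\le\inf_{c\in\mathcal C}\mathbb E(c(x)-y)^2+\epsilon.$$

An SQ algorithm [16] receives expectations of $[-1,1]$-valued functions of $(x,y)$, up to a tolerance. A problem has *SQ complexity at least $Q$* if success probability $2/3$ with tolerance $1/Q$ requires $Q$ queries, even when the marginal is known.

Write $t=x\cdot x'$. The multinomial kernel is $\mathsf{MK}_d=\sum_{j=0}^d t^j$. The composed kernels are defined by $K^{(0)}=t$ and $K^{(D)}=1/(2-K^{(D-1)})$. By induction, for $D\ge1$,
$$K^{(D)}=\frac{D-1}{D}+\frac1{D(D+1-Dt)}.\tag{1}$$
On the unit ball, $K^{(1)}$ has the feature map $\psi(u)=\bigoplus_{j\ge0}2^{-(j+1)/2}u^{\otimes j}$, and $\|\psi(u)\|\le1$.

**Definition 4 (Eigenvalue Decay).** A sample of size $m$ with Gram matrix $K$ has *$(C,p)$-decay* if $\lambda_i(K/m)\le Ci^{-p}$ for all $i$. A marginal has $(C,p)$-decay if, for all large $m$, a random sample has it with probability at least $1/2$.

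The assumption of [12] implies this one. The marginals in our lower bounds have decay for every sample of every size.

Each matrix $[(x_a\cdot x_b)^j]_{a,b}$ is positive semidefinite, so comparing Taylor coefficients compares Gram matrices. By (1), $K^{(D)}\succeq\frac2{D(D+1)}K^{(1)}$. Hence decay for any composed kernel gives decay for $K^{(1)}$, with $C$ multiplied by a constant.

**Definition 5 (Concept Classes).** All concepts take values in $[0,1]$ on the sphere.

- $\mathrm{Lip}(L)$ consists of the $L$-Lipschitz functions.
- $\mathrm{Net}(D,W,T)$ consists of networks with $D$ hidden layers and a linear output. First-layer weight vectors have 2-norm at most $T$, and all others have 1-norm at most $W$. Each unit may have its own 1-Lipschitz activation. We put $L=TW^D$.
- $\mathrm{Sig}(W,T)$ is the subclass with $D=1$ and activation $1/(1+e^{-t})$.
- *One ReLU* means $\max(0,w\cdot x)$ with $\|w\|\le1$.

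### 2.2 Standard Bounds

We use the following facts, where $g$ is a standard Gaussian vector.

- **Weyl's inequality.** If $G_1,G_2\succeq0$ and $\operatorname{rank}G_1\le R<i$, then $\lambda_i(G_1+G_2)\le\operatorname{tr}(G_2)/(i-R)$.
- **Sudakov's inequality [18].** There is an absolute $b\in(0,1)$ such that $\mathbb E\max_a g\cdot u_a\ge2b\sqrt{\log M}$ whenever $u_1,\dots,u_M$ have pairwise distances at least $1/2$.
- **Hypercontractivity [15].** A degree-$j$ polynomial $F(g)$ satisfies $\|F\|_{L^s}\le s^{j/2}\|F\|_{L^2}$ for $s\ge2$.
- **Jackson's theorem [20].** A 1-Lipschitz map $[-1,1]\to[-1,1]$ is uniformly within $O(1/j)$ of a polynomial map $[-1,1]\to[-1,1]$ of degree at most $j$.
- **Bernstein's theorem [25].** Suppose a function is analytic and bounded by 1 inside the ellipse with foci $\pm1$ and semiaxes summing to $\varrho>1$. Then it is within $2\varrho^{-j}/(\varrho-1)$ of a polynomial of degree at most $j$ on $[-1,1]$.
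- **Generalization [1].** For features of norm at most 1 and linear predictors of squared norm at most $B\ge1$, all empirical square losses on $m$ examples are within $O(B\sqrt{\log(2/\delta)/m})$ of their expectations, with probability $1-\delta$.

## 3 Problem Overview

Put $h=\log(C/\epsilon)$. We will show that decay forces almost all of the marginal into
$$\exp\big(O(h\,r^{-2/(p-1)})\big)$$
balls of radius $r$. The dependence on $C$ is the difficulty. Principal component analysis alone would put a power of $C$ in place of $h$, which is useless when $C=\mathrm{poly}(n)$. We use the degree-$h$ part of the kernel instead.

On a ball of radius $r$, a one-hidden-layer network needs only norm $\exp(O(r\Lambda))$, where $e^{\Lambda}$ is the global norm bound. We run kernel regression on each ball and choose $r$ so that $h\,r^{-2/(p-1)}=r\Lambda$. This gives the exponent in Theorem 1.

The lower bound occurs at the same scale. A Boolean cube of radius $r$ and dimension about $h\,r^{-2/(p-1)}$ has the required decay. At the balancing radius, a network can just detect parities on this cube.

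## 4 Covering the Distribution

### 4.1 From Eigenvalues to Subspaces

**Lemma 6.** *Let a sample have $(C,p)$-decay for a kernel with feature map $\varphi$. For every integer $R\ge1$ and every $\alpha>0$, there is a subspace $V$ of dimension at most $R$ such that all but $\alpha m$ sample points satisfy*
$$\operatorname{dist}(\varphi(x),V)^2\le\frac{CR^{1-p}}{(p-1)\alpha}.$$

*Proof.* The operator $\frac1m\sum_a\varphi(x_a)\varphi(x_a)^*$ has the same nonzero eigenvalues as $K/m$. Let $V$ be the span of its top $R$ eigenvectors. The average squared distance to $V$ is $\sum_{i>R}\lambda_i\le CR^{1-p}/(p-1)$. Apply Markov's inequality. ∎

**Lemma 7.** *Suppose that for all large $m$, with probability at least $1/2$, the $r$-balls around some $N$ sample points contain all but $\alpha m$ of the sample. Then some $N$ balls of radius $r$ have total mass at least $1-2\alpha$.*

*Proof.* Suppose not. Fix $N$ indices and condition on those points. Each other point misses their balls independently with probability greater than $2\alpha$. By Hoeffding's inequality, for large $m$ the chance of at most $\alpha m$ misses is $e^{-\Omega(\alpha^2m)}$. The union bound over at most $m^N$ choices of indices tends to zero, a contradiction. ∎

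### 4.2 Packing at One Scale

Let $c_0=b/(2e)$, where $b$ is the constant in Sudakov's inequality.

**Lemma 8.** *Let $u_1,\dots,u_M$ lie in the unit ball, with pairwise distances at least $1/2$. If every $u_a^{\otimes j}$ is within $c_0^{\,j}$ of one subspace of dimension at most $R$, where $j,R\ge1$, then $\log M\le4b^{-2}jR^{1/j}$.*

*Proof.* Put $s=(\log M)/j$. We may assume $s\ge4/b^2$. Let $H=H(g)$ be the normalized Hermite tensor, the symmetric tensor determined by
$$\langle H,u^{\otimes j}\rangle=\|u\|^j\,\mathrm{He}_j(g\cdot u/\|u\|)/\sqrt{j!},$$
where $\mathrm{He}_j$ is the monic Hermite polynomial. Orthogonality gives $\mathbb E\langle H,A\rangle^2\le\|A\|^2$ for every tensor $A$. We estimate $Z=\max_a|\langle H,u_a^{\otimes j}\rangle|$ in two ways.

The zeros of $\mathrm{He}_j$ are real and lie in $[-2\sqrt j,2\sqrt j]$. Factoring it gives
$$Z\ge j^{-j/2}\big(\max_a g\cdot u_a-2\sqrt j\big)_+^{\,j}.$$
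By the inequalities of Jensen and Sudakov,
$$\mathbb EZ\ge(2b\sqrt s-2)^j\ge(b^2s)^{j/2}.$$

Now let $P$ be the projection onto the subspace, and write $u_a^{\otimes j}=Pu_a^{\otimes j}+A_a$ with $\|A_a\|\le c_0^{\,j}$. Then $Z\le\|PH\|+\max_a|\langle H,A_a\rangle|$, and $\mathbb E\|PH\|^2\le R$. By hypercontractivity and $M^{1/s}=e^j$,
$$\mathbb E\max_a|\langle H,A_a\rangle|\le M^{1/s}s^{j/2}c_0^{\,j}=2^{-j}(b^2s)^{j/2}.$$
The two estimates give $(b^2s)^{j/2}\le2\sqrt R$, which implies the claim. ∎

### 4.3 Combining the Scales

**Theorem 9 (Covering).** *Let a marginal have $(C,p)$-decay for a composed kernel, with $p>1$. For $0<r\le1$ and $0<\alpha\le1/3$, some $N$ balls of radius $r$ have total mass at least $1-2\alpha$, where*
$$\log N=O\big(\log(C/\alpha)\,r^{-2/(p-1)}\big).$$

*Proof.* We may take the kernel to be $K^{(1)}$. Fix a sample with decay. Let $j=\lceil\log(C/\alpha)\rceil$ and $\rho_l=2^{1-l}$, and let $t$ be the least index with $\rho_t\le r$. For $0\le l<t$, set
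$$\alpha_l=\alpha2^{l-t},\qquad R_l=\left\lceil\left(\frac{C}{(p-1)\alpha_l}\Big(\frac4{c_0\rho_l}\Big)^{2j}\right)^{1/(p-1)}\right\rceil.$$
Lemma 6 gives subspaces $V_l$ of dimension at most $R_l$. Call a sample point $x$ *good* if $\operatorname{dist}(\psi(x),V_l)\le(c_0\rho_l/4)^j$ for every $l$. At most $\sum_l\alpha_lm\le\alpha m$ points are not good.

Fix a unit vector $z$ and expand $(x-z)^{\otimes j}$ into $2^j$ terms. A term with $i$ factors of $x$ is a linear function of $\psi(x)$ with operator norm $2^{(i+1)/2}$. So $(x-z)^{\otimes j}$ is a linear function of $\psi(x)$ with operator norm at most $\sqrt2(1+\sqrt2)^j\le4^j$. It follows that, for good $x$, the tensors $((x-z)/\rho_l)^{\otimes j}$ are within $c_0^{\,j}$ of one subspace of dimension at most $R_l$.

Take a maximal $\rho_{l+1}$-separated set of good points within distance $\rho_l$ of $z$. The $\rho_{l+1}$-balls around this set cover all good points within distance $\rho_l$ of $z$. By Lemma 8, the logarithm of its size is $O(jR_l^{1/j})$. Since $(C/\alpha)^{1/j}\le e$,
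$$R_l^{1/j}=O\big((2^{t-l}4^l)^{1/(p-1)}\big)=O\big(2^{(t+l)/(p-1)}\big).$$

Start with one ball of radius $\rho_0=2$ and refine it $t$ times. The good points are covered by $N$ balls of radius $r$ centered at sample points, where
$$\log N=O\Big(j\sum_{l<t}2^{(t+l)/(p-1)}\Big)=O\big(j\,r^{-2/(p-1)}\big).$$
Lemma 7 completes the proof. ∎

### 4.4 The Multinomial Kernel

For this kernel we need only one scale.

**Lemma 10.** *Let a marginal have $(C,p)$-decay for $\mathsf{MK}_d$, and put $R=\lceil(9C/((p-1)\alpha))^{1/(p-1)}\rceil$. Then some $2R$ balls of radius $r=2\sqrt{\log(4R)/d}$ have total mass at least $1-2\alpha$.*

*Proof.* By Lemma 6, all but $\alpha m$ points of a sample with decay have features within $1/3$ of a subspace of dimension at most $R$. Suppose $2R$ of these points are $r$-separated, and let $G$ be their Gram matrix. Splitting the features along the subspace and applying Weyl's inequality gives $\lambda_{2R}(G)\le2/9$.

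On the other hand, the coefficients of $((1+t)/2)^d$ are at most 1. Therefore
$$G\succeq\big[(1-\|x_a-x_b\|^2/4)^d\big]_{a,b}.$$
This matrix has unit diagonal, and its other entries are at most $e^{-dr^2/4}=1/(4R)$. Hence $G\succeq I/2$, a contradiction. Take a maximal $r$-separated subset and apply Lemma 7. ∎

## 5 Bounding the Norm on a Small Ball

For a polynomial $f(u)=\sum_j\langle A_j,u^{\otimes j}\rangle$ with symmetric tensors $A_j$, put $\|f\|_*=\sum_j2^{j/2}\|A_j\|$. This norm is submultiplicative, because symmetrizing a tensor does not increase its norm. Also, $f=\langle v,\psi(\cdot)\rangle$ for some $v$ with $\|v\|^2\le2\|f\|_*^2$.

Let $q$ be a polynomial of degree at most $j$, where $j\ge1$, bounded by 1 on $[-1,1]$. Its Chebyshev coefficients are at most 2 in absolute value, and the $i$th Chebyshev polynomial has absolute coefficient sum at most $3^i$. Consequently
$$\|q(f)\|_*\le\big(9\max(1,\|f\|_*)\big)^j.\tag{2}$$

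**Definition 11.** A class is *$(r,B,\epsilon)$-local* if the following holds for every concept $c$, every unit vector $z$, and every distribution of examples with $\|x-z\|\le r$. Some polynomial $f$ with $2\|f\|_*^2\le B$ satisfies
$$\mathbb E\big(f((x-z)/r)-y\big)^2\le\mathbb E(c(x)-y)^2+\epsilon.$$

Since $|c-y|\le1$, it suffices to approximate $c$ on the ball with uniform error $\epsilon/3$.

**Lemma 12.** *For $0<r\le4$, the following classes are $(r,B,\epsilon)$-local.*

1. *$\mathrm{Lip}(L)$, with $B=2$, provided $r\le\epsilon/(3L)$.*
2. *$\mathrm{Net}(D,W,T)$, with $\log B=O(1+(rL/\epsilon)^D)$.*
3. *$\mathrm{Sig}(W,T)$ for $W,T\le\epsilon^{-1/3}$, with $\log B=O((1+rT)\log(1/\epsilon))$.*
4. *One ReLU, with $\log B=O(1+r^2/\epsilon)$.*

*Proof.* Write $x=z+ru$.

1. Use the constant $c(z)$.

2. For a unit in layer $l$ with input $a(x)$, define $g(u)=(a(z+ru)-a(z))/(rTW^{l-1})$. Treat the output as layer $D+1$. In the first layer, $g$ is linear, $|g|\le1$ and $\|g\|_*\le\sqrt2$. In each later layer,
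$$g=\sum_i\omega_i\phi_i(g_i),\qquad\sum_i|\omega_i|\le1,$$
where the $g_i$ belong to the previous layer. Each $\phi_i$ is a shifted and rescaled activation, so it is 1-Lipschitz with $\phi_i(0)=0$.

   Replace every $\phi_i$ by its degree-$j$ Jackson polynomial. All values remain in $[-1,1]$, and each layer adds error $O(1/j)$. By (2), the resulting output $\tilde g$ has $\log\|\tilde g\|_*=O(j^D)$. The polynomial $f=c(z)+rL\tilde g$ is within $O(rL/j)$ of $c$. Take $j=O(1+rL/\epsilon)$.

3. The sigmoid is analytic and bounded by 1 on $|\operatorname{Im}t|\le\pi/2$. Each hidden unit is a sigmoid of $a+a'(\hat w\cdot u)$, with $a$ real, $|a'|\le rT$ and $\|\hat w\|\le1$. Bernstein's theorem with $\varrho=1+1/(1+rT)$ gives error $\epsilon/(3W)$ in degree $j=O((1+rT)\log(1/\epsilon))$. These polynomials are bounded by 2 on $[-1,1]$. Summing them and using (2) gives $\|f\|_*\le2W(9\sqrt2)^j$.

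4. If $|w\cdot z|\ge r$, then $c$ is affine on the ball and has norm $O(1)$. Otherwise $0\le c\le2r$ on the ball. Let $\bar y=\mathbb Ey$. If $\bar y\ge4r$, then because $y\ge0$,
$$\mathbb E(c-y)^2\ge\mathbb Ey^2-4r\bar y\ge\mathbb Ey^2-\bar y^2,$$
so the constant $\bar y$ does at least as well as $c$.

   If $\bar y<4r$, then $\mathbb E|c-y|\le6r$. Part 2 gives $f$ with uniform error $\gamma=O(r/j)$ and $\log\|f\|_*=O(j)$. Its excess loss is at most $12r\gamma+\gamma^2=O(r^2/j)$. Take $j=O(1+r^2/\epsilon)$. ∎

The last part gains a factor of $r$ over uniform approximation. Near the kink of the ReLU, either the residuals are small or a constant predicts better.

## 6 Putting It All Together: From Covering to Learning

> **Algorithm 1: Localized Kernel Regression**
>
> **Input:** parameters $r,N,B,\epsilon,\delta$.
>
> 1. Draw $m_1=\lceil(N/\epsilon)\log(2N/\delta)\rceil$ unlabeled points $z_1,\dots,z_{m_1}$. Assign each $x$ to the first $z_i$ within distance $r$, if there is one.
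> 2. Let $\Psi(x)$ have $m_1$ blocks. If $x$ is assigned to $z_i$, block $i$ is $\psi((x-z_i)/r)$. All other blocks are zero.
> 3. Draw $O((m_1B/\epsilon)^2\log(2/\delta))$ fresh examples. Minimize the empirical square loss of $\langle v,\Psi(x)\rangle$ over $\|v\|^2\le m_1B$, to within $\epsilon$.
>
> **Output:** $\langle v,\Psi(x)\rangle$, clipped to $[0,1]$.

Inner products of $\Psi$ are easy to evaluate, so Step 3 is an ordinary kernel regression. The running time is $\mathrm{poly}(n,N,B,1/\epsilon,\log(1/\delta))$.

**Lemma 13.** *Suppose the class is $(r,B,\epsilon)$-local and some $N$ balls of radius $r/2$ have total mass at least $1-2\epsilon$. With probability $1-\delta$, Algorithm 1 has excess loss at most $6\epsilon$.*

*Proof.* With probability $1-\delta/2$, every one of these balls with mass at least $\epsilon/N$ contains some $z_i$. The unassigned points then have mass at most $3\epsilon$.

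Fix a concept $c$ and apply Definition 11 to the conditional distribution on each cell. Concatenating the resulting vectors gives $v$ with $\|v\|^2\le m_1B$. Its loss exceeds that of $c$ by at most $4\epsilon$, since it predicts 0 on unassigned points. Generalization and optimization cost another $2\epsilon$, except with probability $\delta/2$. Clipping cannot increase the loss. ∎

**Theorem 14 (Formal for Theorem 1, upper bounds).** *Let the marginal have $(C,p)$-decay for a composed kernel, with $p>1$. Put*
$$h=\log(C/\epsilon),\qquad\theta_D=\frac2{D(p-1)+2}.$$
*The following classes are learnable in time $\mathrm{poly}(n,\log(1/\delta))\,e^{O(h+\Gamma)}$.*

1. *$\mathrm{Lip}(L)$, with $\Gamma=h\,(L/\epsilon)^{2/(p-1)}$.*
2. *$\mathrm{Net}(D,W,T)$, with $\Gamma=h^{1-\theta_D}(L/\epsilon)^{D\theta_D}$.*
3. *$\mathrm{Sig}(W,T)$ for $W,T\le\epsilon^{-1/3}$, with $\Gamma=h^{1-\theta_1}(T\log(1/\epsilon))^{\theta_1}$.*

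*Proof.* Theorem 9 with $\alpha=\epsilon$ gives $\log N=O(h\,r^{-2/(p-1)})$ in Lemma 13. For part 1, take $r=\epsilon/(3L)$.

In the other parts, Lemma 12 gives $\log B=O(h+(r\Lambda)^D)$. Here $\Lambda=L/\epsilon$ in part 2, while $\Lambda=T\log(1/\epsilon)$ and $D=1$ in part 3. If $\Lambda^D\le h$, take $r=1$. Otherwise take $r=(h/\Lambda^D)^{(p-1)\theta_D/2}$, for which
$$h\,r^{-2/(p-1)}=(r\Lambda)^D=h^{1-\theta_D}\Lambda^{D\theta_D}.$$
Finally replace $\epsilon$ by $\epsilon/6$. ∎

For ReLU networks of depth $D$, the exponent in [12] is of order $(L/\epsilon)^D$. Part 2 lowers this power to $D\theta_D$, which is less than $2/(p-1)$ at every depth.

**Theorem 15 (Formal for Theorem 3, upper bound).** *Let the marginal have $(C,p)$-decay for $\mathsf{MK}_d$, with $p>1$. Then one ReLU is learnable in time*
$$\mathrm{poly}(n,\log(1/\delta))\,(C/\epsilon)^{O(1+1/(d\epsilon))}.$$
*This is fully polynomial when $d=\Omega(1/\epsilon)$ and $C=\mathrm{poly}(n,1/\epsilon)$.*

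*Proof.* Apply Lemma 10 with $\alpha=\epsilon$, so that $\log R=O(h)$. Use Lemma 13 with $N=2R$ and $r=4\min\{1,\sqrt{\log(4R)/d}\}$. If $r=4$, one ball of radius $r/2$ covers the sphere. Lemma 12 gives $\log B=O(1+h/(d\epsilon))$. Replace $\epsilon$ by $\epsilon/6$. ∎

## 7 Lower Bounds for Neural Networks

### 7.1 Small Cubes Have Eigenvalue Decay

**Lemma 16.** *Let $\kappa(t)$ be a kernel with nonnegative Taylor coefficients whose series at $1+\beta$ sums to at most $A$, where $0<\beta\le1\le A$. Let $C\ge(2^pA)^2$, $h_0=\frac{\log C}{2(p-1)}$ and $k>h_0$. Put*
$$\rho=\sqrt\beta\,(h_0/k)^{(p-1)/2},\qquad x(\xi)=\big(\sqrt{1-\rho^2},\ \rho\,\xi/\sqrt k\big)\quad\text{for }\xi\in\{\pm1\}^k.$$
*Every sample of points $x(\xi)$ has $(C,p)$-decay for $\kappa$.*

*Proof.* Put $\tau=h_0/k<1$ and $s=\xi\cdot\xi'/k$. The kernel equals $\kappa(1-\rho^2+\rho^2s)=\sum_jb_js^j$, with $b_j\ge0$. Substituting $s=\tau^{-(p-1)}$ shows that $\sum_{j\ge J}b_j\le A\tau^{(p-1)J}$. This bounds the trace that the terms $j\ge J$ contribute to $K/m$. The terms $j<J$ have total rank at most
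$$\sum_{j<J}\binom kj\le\tau^{1-J}e^{k\tau}.$$

Given $i$, choose the least $J\ge0$ with $\tau^{-J}e^{k\tau}>i/2$. The rank is then at most $i/2$. By Weyl's inequality,
$$\lambda_i\le\frac{2A}{i}\Big(\frac{2e^{k\tau}}{i}\Big)^{p-1}=2^pA\sqrt C\,i^{-p}\le Ci^{-p}.\qquad∎$$

By (1), we may take $\beta=1/(D+1)$ and $A=2$ for $K^{(D)}$. For $\mathsf{MK}_d$ we may take $\beta=1/d$ and $A=e(d+1)$. Larger ambient dimensions are handled by padding with zeros.

**Lemma 17.** *Under $\mathcal D_0$, let $y$ be independent of $x$ and have variance $\nu$. Let $\mathcal D_1,\dots,\mathcal D_M$ have the same marginal and densities $1+\ell_s$ with respect to $\mathcal D_0$. Suppose the $\ell_s$ are orthogonal in $L^2(\mathcal D_0)$ with norm at most 1, and under each $\mathcal D_s$ some concept has loss at most $\nu-2\epsilon$. If $M>\epsilon^{-3}$, learning has SQ complexity $\Omega(M^{1/3})$.*

*Proof.* By Bessel's inequality, a query's expectation under $\mathcal D_s$ differs from that under $\mathcal D_0$ by more than $M^{-1/3}$ for at most $M^{2/3}$ indices $s$.

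Fix the learner's coins and answer its $Q$ queries according to $\mathcal D_0$. Clip its output $f$ to $[0,1]$ and append the query $(f(x)-y)^2$, whose answer is at least $\nu$. For all but $(Q+1)M^{2/3}$ indices, every answer is valid for $\mathcal D_s$. For those indices $f$ has loss greater than $\nu-\epsilon$, so the learner fails. Averaging over the coins gives $(Q+1)M^{-1/3}\ge2/3$. ∎

We mostly apply this to noisy parities. For $S\subseteq[k]$, write $\chi_S=\prod_{i\in S}\xi_i$ and $\xi_S=\sum_{i\in S}\xi_i$. Under $\mathcal D_S$, the point $\xi$ is uniform, $x=x(\xi)$, and $y\in\{0,1\}$ has conditional mean $1/2+\chi_S/4$. Relative to fair labels, $\ell_S=(y-1/2)\chi_S$ and $\nu=1/4$. A concept that equals $1/2+g$ on the cube has loss at most $\nu-2\epsilon$ provided
$$\tfrac12\mathbb E[g\chi_S]-\mathbb Eg^2\ge2\epsilon.\tag{3}$$
For large $k$, each residue of $|S|$ modulo 4 accounts for at least $2^k/5$ sets. If (3) can be met for all sets in one residue class, and $2^k/5>\epsilon^{-3}$, then the SQ complexity is $2^{\Omega(k)}$.

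### 7.2 Matching the Upper Bounds

**Theorem 18 (Formal for Theorem 1, lower bounds).** *Fix $p>1$ and a composed kernel. Let $\epsilon$ be sufficiently small and $C\ge1/\epsilon$. For each class below, take $h$ and $\Gamma$ from Theorem 14, and suppose $n>\Gamma$ and $\Gamma/h$ exceeds a sufficiently large constant. There is a marginal with $(C,p)$-decay under which:*

1. *learning $\mathrm{Lip}(L)$ with probability $2/3$ requires $e^{\Omega(\Gamma)}$ examples;*
2. *learning $\mathrm{Net}(1,W,T)$ has SQ complexity $e^{\Omega(\Gamma)}$, even for one unit with a known activation;*
3. *learning $\mathrm{Sig}(W,T)$, for $W,T\le\epsilon^{-1/3}$, has SQ complexity $e^{\Omega(\Gamma)}$, even for two units.*

When $\Gamma=O(h)$, Theorem 14 already gives polynomial time.

*Proof.* Use Lemma 16 with $k=\lfloor\eta\Gamma\rfloor$, for a small constant $\eta>0$. Then $h_0=\Theta(h)$ and $\rho=\Theta((h/k)^{(p-1)/2})$. Taking $\Gamma/h$ large ensures $k>h_0$ and $k\ge100\log(1/\epsilon)$.

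1. For small $\eta$ we have $L\rho\ge8\epsilon$. By the Gilbert–Varshamov bound, there is $Z\subseteq\{\pm1\}^k$ with $|Z|\ge e^{k/8}$ and pairwise Hamming distances at least $k/4$. The corresponding points $x(\xi)$ are $\rho$-separated. Take the uniform marginal on them, and give each point a fixed label chosen uniformly from $\{0,1\}$.

   The function $1/2+4\epsilon(2y-1)$ is $L$-Lipschitz on these points, so it extends to a member of $\mathrm{Lip}(L)$. Its loss is $(1/2-4\epsilon)^2\le1/4-3\epsilon$.

   Suppose a learner sees at most $\epsilon|Z|$ examples, and condition on its view. After clipping, its losses on unseen points are independent, lie in $[0,1]$, and have mean at least $1/4$. By Hoeffding's inequality, its total loss is at least $(1-\epsilon)/4-\epsilon>1/4-2\epsilon$, except with probability $e^{-2\epsilon^2|Z|}<1/3$. So it fails for some labeling.

2. Take $|S|\equiv1\pmod4$, so that $\chi_S=\sin(\pi\xi_S/2)$. Let $w=(0,\mathbf 1_S/\sqrt k)$ and
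$$c(x)=\frac12+8\epsilon\sin\Big(\frac{\pi k}{2\rho}\,w\cdot x\Big).$$
On the cube $g=8\epsilon\chi_S$, which satisfies (3). As a function of $w\cdot x$, the concept has Lipschitz constant $4\pi\epsilon k/\rho$. This is at most $L$ for small $\eta$, because
$$k/\rho=\Theta\big(k^{(p+1)/2}h^{-(p-1)/2}\big)=\Theta\big(\eta^{(p+1)/2}L/\epsilon\big).$$
Hence $c\in\mathrm{Net}(1,W,T)$, with an activation that does not depend on $S$.

3. Again take $|S|\equiv1\pmod4$. Let $\sigma$ be the sigmoid and put $a=8\pi^2/\log(1/\epsilon)\le1$. We use the identity
$$\sigma(t)-\frac12=\int_0^\infty\frac{\sin\omega t}{\sinh\pi\omega}\,d\omega$$
from [13, 3.981]. Since $\mathbb E[\chi_Se^{i\omega a\xi_S}]=(i\sin\omega a)^{|S|}$,
$$I:=\mathbb E\big[\chi_S(\sigma(a\xi_S)-\tfrac12)\big]=\frac1a\int_0^\infty\frac{\sin^{|S|}t}{\sinh(\pi t/a)}\,dt.$$
Pair each positive half-period with the following negative one. Every pair contributes a nonnegative amount. For the first pair, when $0<t\le\pi$,
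$$\frac1{\sinh(\pi t/a)}-\frac1{\sinh(\pi(t+\pi)/a)}\ge\frac{1-e^{-\pi^2/a}}{\sinh(\pi t/a)}\ge e^{-\pi^2/a}.$$
Also $\int_0^\pi\sin^{|S|}t\,dt\ge k^{-1/2}$. Therefore $I\ge\epsilon^{1/8}k^{-1/2}$.

   Since $\Gamma\ge h$, we have $k\le\Gamma\le T\log(1/\epsilon)\le\epsilon^{-1/2}$. So $I\ge\gamma:=\epsilon^{3/8}$. Now let
$$c(x)=(1-\gamma)\sigma(0)+\gamma\,\sigma(w\cdot x),\qquad w=\big(0,(a\sqrt k/\rho)\mathbf 1_S\big).$$
On the cube $g=\gamma(\sigma(a\xi_S)-1/2)$, and the left side of (3) is at least $\gamma^2/4\ge2\epsilon$. Finally, $\|w\|\le ak/\rho\le T$ for small $\eta$, by the same calculation as in part 2. ∎

**Remark.** The separated set in part 1 shows that Theorem 9 is sharp in both $C$ and $r$ when $C\ge1/\alpha$. Parts 2 and 3 extend conditionally beyond SQ algorithms. A learner distinguishes noisy parities from random labels by testing whether its loss is below $1/4-\epsilon/2$, and a random $S$ has the required residue with constant probability. The best known time for this task is $2^{O(k/\log k)}$ [4]. If it requires time $2^{k^{1-o(1)}}$, then every learner needs time $\exp(\Gamma^{1-o(1)})$ in the range $h\le\Gamma^{1-\Omega(1)}$.

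### 7.3 One ReLU and Two ReLUs

**Theorem 19 (Formal for Theorem 3, lower bounds).** *Fix $p>1$, let $\epsilon$ be sufficiently small, and let $d=\Theta(1/\epsilon)$. The following hold in dimension $\mathrm{poly}(1/\epsilon)$.*

1. *Learning one ReLU has SQ complexity $\exp(\Omega(\epsilon^{-1/21}))$ under a marginal with $(d+1,1)$-decay for $\mathsf{MK}_d$.*
2. *Learning sums of two ReLUs, with $W=T=1$, has SQ complexity $\exp(\Omega(\epsilon^{-1/(p+2)}))$ under a marginal with $(\epsilon^{-3},p)$-decay for $\mathsf{MK}_d$. For a composed kernel, the bound is $\exp(\Omega(\epsilon^{-\min\{2/(p+2),1/2\}}))$.*

*Proof.*

1. Every sample has $(d+1,1)$-decay, since $\operatorname{tr}(K/m)=d+1$. So any hard instance with labels in $[0,1]$ will do.

   Let $k=\lfloor\epsilon^{-1/21}\rfloor$ and $\gamma=k^{-9}$, and choose a prime $q\in[2k,4k]$. Draw $\xi$ uniformly from $\{0,\dots,q-1\}^k$, and put
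$$v=(1,\xi)/(qk),\qquad x=\big(v\otimes v,\sqrt{1-\|v\|^4}\big).$$
For nonzero $s\in\{0,1\}^k$, let $A_s$ be the event that $q$ divides $s\cdot\xi$. Under $\mathcal D_s$, set $y=\gamma\mathbf 1_{A_s}$. These events have probability $1/q$. They are pairwise independent, because distinct such vectors are linearly independent modulo $q$.

   Under $\mathcal D_0$, let $y/\gamma$ be an independent Bernoulli$(1/q)$ variable. Then $\nu=\gamma^2(1/q-1/q^2)$, and the functions
$$\ell_s=\frac{(\mathbf 1_{A_s}-1/q)(y/\gamma-1/q)}{(1/q)(1-1/q)}$$
are orthonormal.

   For some $t\in\{0,\dots,k-1\}$, the event $s\cdot\xi=tq$ has probability at least $1/(qk)$. The polynomial $1-(s\cdot\xi-tq)^2$ is a linear function of $x$ with norm $O(k^8)$. Thus
$$c=\gamma\max\big(0,1-(s\cdot\xi-tq)^2\big)=\gamma\mathbf 1[s\cdot\xi=tq]$$
is one ReLU. Its loss is at most
$$\gamma^2\Big(\frac1q-\frac1{qk}\Big)\le\nu-\frac{\gamma^2}{2qk}\le\nu-2\epsilon.$$
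Apply Lemma 17 with $M=2^k-1$.

2. Use Lemma 16 with $C=\epsilon^{-3}$, and take $|S|\equiv2\pmod4$. Condition on all but two coordinates of $S$. The average of the product of those two coordinates times $\max(0,\xi_S)$ is $1/2$ if the other coordinates sum to zero, and is 0 otherwise. In the first case the product of the other coordinates is 1. Hence
$$\mathbb E[\chi_S\max(0,\xi_S)]\ge\frac1{4\sqrt k}.$$

   For $g=32\epsilon\sqrt k\max(0,\xi_S)$, the left side of (3) is at least $4\epsilon-512\epsilon^2k^2$. So (3) holds if $k\le1/(16\sqrt\epsilon)$. On the cube,
$$\frac12+g=\frac{\max(0,x_1)}{2\sqrt{1-\rho^2}}+\frac14\max(0,w\cdot x),\qquad w=\Big(0,\frac{128\epsilon k}{\rho}\mathbf 1_S\Big).$$
This network has $W=T=1$ if $128\epsilon k^{3/2}\le\rho\le1/2$. For small $\epsilon$ we have $h_0\ge1$, so $\rho\ge\sqrt\beta\,k^{-(p-1)/2}$. All requirements therefore hold when $k$ is a small constant times
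$$\min\big\{(\sqrt\beta/\epsilon)^{2/(p+2)},\ \epsilon^{-1/2}\big\}.$$
Substitute $\beta=1/d$ or $\beta=1/(D+1)$. ∎

## 8 Conclusions and Future Work

A constant rate of eigenvalue decay does more than divide $\log B$ by a constant. For one hidden layer it replaces $\log B$ by its $2/(p+1)$ power, and for sigmoids and general Lipschitz activations SQ algorithms can do no better. For one ReLU and the multinomial kernel, the threshold for polynomial time is exactly $p=1$ in the SQ model.

The main question left open is the exponent for one hidden layer of ReLUs under the composed kernel. Our bounds are $2/(p+2)$ and $2/(p+1)$ when $p\ge2$. We also do not know whether the dependence on depth in Theorem 14 is necessary. Any improved norm bound for deep networks on small balls would transfer directly through Lemma 13.
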